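# Almost everywhere asymptotics of nonconvex minimax stochastic programs with Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value of the sample average approximation (SAA) of a minimax stochastic program over compact sets. The integrand is square integrable and Lipschitz continuous, with a square integrable constant. No convexity, concavity, differentiability or saddle point is assumed. Let $m$ be the dimension of the minimization variable. If almost any polynomial of degree at most $m$ in the maximization variable is added to the integrand, then the SAA optimal value has a first order minimax expansion and a limit distribution. With degree $m+1$, and almost any linear term in the minimization variable, the limit is normal. Neither degree can be lowered. The exceptional null set can be nonempty even for smooth data with a unique saddle point. For convex–concave problems the expansion always holds and reduces to the known one.

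*Keywords:* Sample average approximation; Nonconvex minimax problem; Delta method; Hadamard directional differentiability; Generic properties; Asymptotic normality

## 1. Introduction

Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ be nonempty compact sets, $\xi$ a random vector with distribution $P$ on $\Xi\subset\mathbb R^d$, and $F:X\times Y\times\Xi\to\mathbb R$. We are interested in the optimal value

$$v^*:=\min_{x\in X}\max_{y\in Y}\{f(x,y):=\mathbb E[F(x,y,\xi)]\}\tag{1.1}$$

and in its sample average approximation (SAA), computed from an iid sample $\xi^1,\dots,\xi^N$:

$$\hat v_N:=\min_{x\in X}\max_{y\in Y}\Big\{\hat f_N(x,y):=\frac1N\sum_{j=1}^NF(x,y,\xi^j)\Big\}.\tag{1.2}$$

For convex sets and a convex–concave integrand satisfying Lipschitz and second moment conditions, Shapiro (2008, Theorem 3.1) proved that

$$\hat v_N=\min_{x\in X^*}\max_{y\in Y^*}\hat f_N(x,y)+o_p(N^{-1/2}),\tag{1.3}$$

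where $X^*\times Y^*$ is the set of saddle points of $f$.

The closest later work is Meitz and Shapiro (2025, Theorems 2.1 and 2.2). They obtain an expansion in terms of Lagrange multipliers in two cases. In the first, $X$ is convex and $F$ is convex in $x$. In the second, $F$ is continuously differentiable in $x$, and every optimal solution is interior to $X$ and has a unique multiplier. For pure minimization neither convexity nor smoothness is needed (Shapiro, 1991; Westerhout et al., 2024; Nguyen et al., 2026), because the infimum functional is always directionally differentiable. The minimax functional is not.

Generative adversarial networks illustrate what is left out (see Meitz, 2024, for inference in such problems). A typical integrand is

$$F(x,y,\xi)=\mathsf d_y(\xi_1)-\mathsf d_y(\mathsf g_x(\xi_2)),\tag{1.4}$$

where $\mathsf g_x$ and $\mathsf d_y$ are networks with weights $x,y$ and the activation $\max\{0,\cdot\}$. This function is Lipschitz continuous, but in general it is neither convex nor differentiable in $x$, and $f$ need not have a saddle point.

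We keep only the Lipschitz and moment conditions, and consider the *tilted* integrands

$$F(x,y,\xi)+\langle a,x\rangle+p(y),\qquad a\in\mathbb R^m,\ p\in\Pi_r,\tag{1.5}$$

where $\Pi_r$ is the space of polynomials on $\mathbb R^n$ of degree at most $r$. Our main result is Theorem 3.1. For $a=0$ and Lebesgue almost every $p\in\Pi_m$, the tilted problem satisfies

$$\hat v_N=\min_{x\in X^*}\max_{\mu\in M(x)}\int\hat f_N(x,y)\,\mu(dy)+o_p(N^{-1/2}).\tag{1.6}$$

Here $X^*$ is its set of optimal solutions, and $M(x)$ is an explicit set of probability measures on the maximizers of the inner problem. For almost every $(a,p)\in\mathbb R^m\times\Pi_{m+1}$, the leading term of (1.6) is a fixed average of at most $m+1$ values of $\hat f_N$, so that $\hat v_N$ is asymptotically normal. In the three cases recalled above, (1.6) holds with no tilt.

Outside those cases the theorem concerns almost every problem and does not certify a given one. Some restriction is unavoidable: we give a $C^\infty$ problem with a unique saddle point for which $N^{1/2}(\hat v_N-v^*)$ has no limit distribution. The degrees $m$ and $m+1$ are also the smallest possible.

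Generic results in optimization commonly rest on Sard-type theorems, and so on smooth or piecewise smooth data (Spingarn and Rockafellar, 1979; Barbet et al., 2016). The infinite dimensional Rademacher theorem (see Benyamini and Lindenstrauss, 2000, Chapter 6) does apply to the minimax functional, but its null sets can contain the whole family (1.5). The finite dimensional Rademacher theorem gives derivatives only along that family, whereas the sampling error $\hat f_N-f$ points in other directions. Our task is to pass from these finitely many directions to all continuous ones.

Section 2 carries out this passage and gives the resulting delta theorem. Section 3 applies it to SAA, first with tilts and then with perturbations of $P$ that leave $F$ unchanged. Section 4 contains the counterexamples.

## 2. Minimax delta theorem without convexity

Spaces of continuous functions carry the sup-norm. By $\mathcal P(A)$ we denote the Borel probability measures on a compact set $A$, with the weak topology. A *box* is a product of compact intervals with rational endpoints; there are countably many boxes. For $\phi\in C(X\times Y)$ let

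$$V(\phi):=\min_{x\in X}\max_{y\in Y}\phi(x,y),\qquad Y_\phi(x):=\arg\max_{y\in Y}\phi(x,y),$$

and let $X_\phi^*$ be the set where the minimum is attained. The function $V$ is Lipschitz continuous with constant one. Hence, if

$$V'_\phi(\gamma):=\lim_{t\downarrow0}t^{-1}[V(\phi+t\gamma)-V(\phi)]$$

exists for all $\gamma$, then $V$ is Hadamard directionally differentiable at $\phi$.

We localize this derivative at a point $x\in X^*_\phi$. For $h\in C(Y)$ and $t,\rho>0$ put

$$Q_t(x',h):=t^{-1}\Big\{\max_{y\in Y}[\phi(x',y)+th(y)]-V(\phi)\Big\},\qquad X_\rho:=\{x'\in X:\|x'-x\|\le\rho\},$$

and

$$D_x^-(h):=\lim_{\rho\downarrow0}\liminf_{t\downarrow0}\min_{x'\in X_\rho}Q_t(x',h),\qquad D_x^+(h):=\lim_{\rho\downarrow0}\limsup_{t\downarrow0}\min_{x'\in X_\rho}Q_t(x',h).$$

The limits in $\rho$ are monotone, and $-\|h\|\le D_x^-(h)\le D_x^+(h)\le\|h\|$. Also, $D_x^-(h)$ is the smallest limit of $Q_{t_j}(x_j,h)$ over sequences $t_j\downarrow0$ and $X\ni x_j\to x$.

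If $y$ maximizes $\phi(x',\cdot)+th$, then $Q_t(x',h)\le Q_t(x',h')+h(y)-h'(y)$ for every $h'\in C(Y)$. Such maximizers approach $Y_\phi(x)$ as $(x',t)\to(x,0)$. Therefore

$$D_x^\pm(h)\le D_x^\pm(h')+\max_{y\in Y_\phi(x)}[h(y)-h'(y)].\tag{2.1}$$

We call $\phi$ *regular* if for every $x\in X^*_\phi$ there is a nonempty convex compact set $M_\phi(x)\subset\mathcal P(Y_\phi(x))$ such that

$$D_x^-(h)=D_x^+(h)=\max_{\mu\in M_\phi(x)}\int h\,d\mu\qquad\text{for all }h\in C(Y).$$

By the separation theorem there is at most one such set.

**Proposition 2.1.** *If $\phi$ is regular, then $V$ is Hadamard directionally differentiable at $\phi$, and*

$$V'_\phi(\gamma)=\min_{x\in X^*_\phi}\max_{\mu\in M_\phi(x)}\int\gamma(x,y)\,\mu(dy),\qquad\gamma\in C(X\times Y).\tag{2.2}$$

**Proof.** We first derive two bounds that do not use regularity. Write $q(t):=t^{-1}[V(\phi+t\gamma)-V(\phi)]$, and let $x\in X_\phi^*$ and $\varepsilon>0$. Since $\gamma$ is uniformly continuous, for small $\rho$ we have $q(t)\le\min_{x'\in X_\rho}Q_t(x',\gamma(x,\cdot))+\varepsilon$. Thus

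$$\limsup_{t\downarrow0}q(t)\le D_x^+(\gamma(x,\cdot))\quad\text{for every }x\in X_\phi^*.\tag{2.3}$$

Next take $t_j\downarrow0$ along which $q$ tends to its lower limit, and $x_j\in X^*_{\phi+t_j\gamma}$. Along a subsequence $x_j\to\bar x\in X_\phi^*$, and then $q(t_j)=Q_{t_j}(x_j,\gamma(\bar x,\cdot))+o(1)$. Thus

$$\liminf_{t\downarrow0}q(t)\ge D_{\bar x}^-(\gamma(\bar x,\cdot))\quad\text{for some }\bar x\in X_\phi^*.\tag{2.4}$$

For regular $\phi$ these bounds give (2.2), with the minimum attained at $\bar x$. □

The next lemma is the duality argument of the moment problem (cf. Karlin and Studden, 1966). Its conclusion resembles the multiplier bounds of Gauvin and Tolle (1977).

**Lemma 2.1.** *Let $x\in X_\phi^*$ and $g\in\mathbb R^k$, and let $S:Y\to\mathbb R^k$ be continuous. Suppose that $D_x^\pm(\langle u,S\rangle)=\langle u,g\rangle$ for all $u\in\mathbb R^k$. Then the set $\Lambda:=\{\mu\in\mathcal P(Y_\phi(x)):\int S\,d\mu=g\}$ is nonempty, and*

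$$\min_{\mu\in\Lambda}\int h\,d\mu\le D_x^-(h)\le D_x^+(h)\le\max_{\mu\in\Lambda}\int h\,d\mu,\qquad h\in C(Y).\tag{2.5}$$

**Proof.** By (2.1) with $h'=\langle u,S\rangle$,

$$D_x^+(h)\le\inf_{u\in\mathbb R^k}\max_{\mu\in\mathcal P(Y_\phi(x))}\int[h+\langle u,g-S\rangle]\,d\mu.$$

The integral is continuous and affine in each of $u$ and $\mu$, and $\mathcal P(Y_\phi(x))$ is convex and compact. By the minimax theorem (Sion, 1958), the right-hand side equals $\sup_{\mu\in\Lambda}\int h\,d\mu$. Since $D_x^+(h)$ is finite, the compact set $\Lambda$ is nonempty.

Inequality (2.1) also gives $D_x^-(h)\ge\min_{Y_\phi(x)}[h+\langle u,g-S\rangle]$. Taking the supremum over $u$ yields the lower bound in the same way. □

We now check that the previously studied situations are regular. The corresponding derivative formulas are known; see Gol'shtein (1972), Bonnans and Shapiro (2000, Section 4.3) and Meitz and Shapiro (2025).

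**Proposition 2.2.** *A function $\phi\in C(X\times Y)$ is regular in each of the following cases.*

(a) *The set $X$ is convex and $\phi(\cdot,y)$ is convex for every $y$. Then, for all $x\in X_\phi^*$,*

$$M_\phi(x)=M^*:=\Big\{\mu\in\mathcal P(Y):\min_{x'\in X}\int\phi(x',y)\,\mu(dy)=V(\phi)\Big\}.$$

(b) *We have $X_\phi^*\subset\operatorname{int}X$, the gradient $\nabla_x\phi$ exists and is continuous on $\operatorname{int}X\times Y$, and for each $x\in X_\phi^*$ there is only one $\mu\in\mathcal P(Y_\phi(x))$ with $\int\nabla_x\phi(x,y)\,\mu(dy)=0$. Then $M_\phi(x)$ consists of this measure.*

**Proof.** Fix $x\in X_\phi^*$.

(a) Put $w_\rho(\mu):=\min_{x'\in X_\rho}\int\phi(x',y)\,\mu(dy)$, a continuous function of $\mu$. The minimax theorem gives

$$\min_{x'\in X_\rho}\max_{y\in Y}[\phi(x',y)+th(y)]=\max_{\mu\in\mathcal P(Y)}\Big[w_\rho(\mu)+t\int h\,d\mu\Big].\tag{2.6}$$

At $t=0$ both sides equal $V(\phi)$. Moreover, $w_\rho(\mu)\le\int\phi(x,y)\,\mu(dy)\le V(\phi)$. So $\mu$ maximizes $w_\rho$ if and only if it is supported on $Y_\phi(x)$ and $x$ minimizes $\int\phi(\cdot,y)\,\mu(dy)$ over $X_\rho$. By convexity this condition does not depend on $\rho$, so the set of maximizers is $M^*$. By Danskin's theorem, the right derivative of (2.6) at $t=0$ is $\max_{\mu\in M^*}\int h\,d\mu$ for every $\rho$.

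(b) Let $S:=\nabla_x\phi(x,\cdot)$. As $(x',t)\to(x,0)$,

$$\phi(x',y)+t\langle u,S(y)\rangle=\phi(x'+tu,y)+o(t)$$

uniformly in $y$. Hence $D_x^-(\langle u,S\rangle)\ge0$, and the choice $x'=x-tu$ gives $D_x^+(\langle u,S\rangle)\le0$. Apply Lemma 2.1 with $g=0$. □

Consider next a family $\{\phi_\theta\}$, indexed by an open set $\Theta\subset\mathbb R^k$, that satisfies the following condition.

**(F)** The function $\phi_\theta(x,y)$ is differentiable in $\theta$. Both it and $T(\theta,x,y):=\nabla_\theta\phi_\theta(x,y)$ are continuous on $\Theta\times X\times Y$. Moreover, $\phi_\theta(\cdot,y)$ is Lipschitz continuous, uniformly for $y\in Y$ and $\theta$ in compact subsets of $\Theta$.

We write $v(\theta)$, $X_\theta^*$, $Y_\theta(x)$ for $V(\phi_\theta)$, $X^*_{\phi_\theta}$, $Y_{\phi_\theta}(x)$, and define

$$K_\theta(x):=\operatorname{conv}\{T(\theta,x,y):y\in Y_\theta(x)\}.$$

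Where $v$ is differentiable we also define

$$\Lambda_\theta(x):=\Big\{\mu\in\mathcal P(Y_\theta(x)):\int T(\theta,x,y)\,\mu(dy)=\nabla v(\theta)\Big\}.$$

These measures will replace the Lagrange multipliers. We say that the family *separates $\ell$ points* if, for all $\theta$ and $x$, the map $T(\theta,x,\cdot)$ sends any $\ell$ or fewer distinct points of $Y$ to affinely independent vectors.

Two more lemmas are needed. The first says that ties in the inner maximization make some coordinates of $\theta$ a Lipschitz function of $x$ and of the other coordinates.

**Lemma 2.2.** *Assume (F) and let $1\le\ell\le k$. There is a countable collection of triples $(E,Z,\Phi)$, where $E$ is an $\ell$-dimensional coordinate subspace of $\mathbb R^k$, the set $Z\subset X\times E^\perp$ is compact, and $\Phi:Z\to\Theta$ is a Lipschitz map with $\Phi(x',w')-w'\in E$, such that the following holds. Whenever $\dim K_\theta(x)\ge\ell$, there are a triple in the collection and $w\in E^\perp$ for which:*

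(i) *$(x',w)\in Z$ for all $x'\in X$ near $x$, and $\Phi(x,w)=\theta$;*

(ii) *the orthogonal projection of $K_\theta(x)$ onto $E$ has dimension $\ell$.*

**Proof.** Let $\dim K_\theta(x)\ge\ell$. Choose $y_0,\dots,y_\ell\in Y_\theta(x)$ and $E$ so that the projections $T_E(\theta,x,y_i)$ of $T(\theta,x,y_i)$ onto $E$ are affinely independent. This gives (ii). Identify $E$ with $\mathbb R^\ell$ and write $\theta=(u,w)\in E\times E^\perp$.

By continuity of $T$, there are a rational $\ell\times\ell$ matrix $R$ and boxes $C\subset\Theta$, $B$, $B_i$, containing $\theta$, $x$, $y_i$ in their interiors, such that $\|I-RA\|\le1/2$ for every matrix $A$ with rows $\eta_1-\eta_0,\dots,\eta_\ell-\eta_0$, where

$$\eta_i\in\operatorname{conv}T_E\big(C\times(B\cap X)\times(B_i\cap Y)\big).\tag{2.7}$$

On $(B\cap X)\times C$ define the Lipschitz functions

$$G_i(x',\theta'):=\max_{y\in B_i\cap Y}\phi_{\theta'}(x',y),\qquad H:=R\,(G_1-G_0,\dots,G_\ell-G_0)^{\mathsf T}.$$

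An increment $G_i(x',u'',w')-G_i(x',u',w')$ lies between the smallest and the largest of the corresponding increments of $\phi$ over $y\in B_i\cap Y$. By the mean value theorem it therefore equals $\langle\eta_i,u''-u'\rangle$ for some $\eta_i$ as in (2.7). Consequently

$$\|(u''-u')-[H(x',u'',w')-H(x',u',w')]\|\le\tfrac12\|u''-u'\|.\tag{2.8}$$

If $(x',u',w')$ and $(x'',u'',w'')$ are zeros of $H$, then (2.8) gives

$$\|u''-u'\|\le2\|H(x',u'',w')-H(x'',u'',w'')\|\le\text{const}\cdot(\|x'-x''\|+\|w'-w''\|).$$

So the zero set of $H$ is the graph of a Lipschitz map $u'=U(x',w')$ over a compact set $Z$. Put $\Phi(x',w'):=(U(x',w'),w')$. The triple is determined by $E$, $R$ and the boxes, so only countably many triples arise.

All the $G_i(x,\theta)$ equal $\max_Y\phi_\theta(x,\cdot)$, so $H(x,u,w)=0$. Take a closed ball centered at $u$, of radius $\varepsilon>0$, whose product with $\{w\}$ lies in $C$. For $x'\in X$ near $x$ we have $\|H(x',u,w)\|\le\varepsilon/2$. By (2.8), the map $u'\mapsto u'-H(x',u',w)$ is then a contraction of this ball into itself. Its fixed point is a zero of $H(x',\cdot,w)$, which proves (i). □

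**Lemma 2.3.** *Let $Z\subset\mathbb R^k$ be compact, $\Phi:Z\to\mathbb R^k$ Lipschitz, and $\mathcal A$ a countable collection of Borel subsets of $Z$. For almost every $\theta\in\mathbb R^k$, every $z\in\Phi^{-1}(\theta)$ satisfies:*

(i) *$\|z'-z\|=O(\|\Phi(z')-\theta\|)$ as $Z\ni z'\to z$;*

(ii) *$\operatorname{dist}(z',A)=o(\|z'-z\|)$ as $z'\to z$, for every $A\in\mathcal A$ containing $z$.*

**Proof.** We use Rademacher's theorem, Lebesgue's density theorem and the area formula (see Evans and Gariepy, 1992). Extend $\Phi$ to a Lipschitz map on $\mathbb R^k$. Consider the points where $\Phi$ is not differentiable, together with those that belong to some $A\in\mathcal A$ without being density points of $A$. They form a null set, whose image under $\Phi$ is null. By the area formula, the image of the set where the derivative is singular is also null.

Let $\theta$ lie outside both images and let $\Phi(z)=\theta$. The derivative at $z$ is invertible, which gives (i). If (ii) failed, then for some $c>0$ there would be points $z'\ne z$ arbitrarily close to $z$ such that the ball with center $z'$ and radius $c\|z'-z\|$ misses $A$. This is impossible at a density point. □

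The next proposition is the main step. Part (b) is a dimension count in the spirit of Bernard and Contreras (2008), who bounded the number of minimizing measures in Baire generic families of Lagrangians.

**Proposition 2.3.** *Assume (F). For almost every $\theta\in\Theta$, the function $v$ is differentiable at $\theta$ and the following statements hold.*

(a) *For every $x\in X_\theta^*$ the set $\Lambda_\theta(x)$ is nonempty, and (2.5) holds with $\phi=\phi_\theta$ and $\Lambda=\Lambda_\theta(x)$.*

(b) *For every $x\in X$ we have $\dim K_\theta(x)\le m$.*

(c) *If the family separates $m+1$ points, then $\phi_\theta$ is regular, with $M_{\phi_\theta}(x)=\Lambda_\theta(x)$.*

(d) *If the family separates $m+2$ points, then in addition, for every $x\in X_\theta^*$, the set $Y_\theta(x)$ has at most $m+1$ elements and $\Lambda_\theta(x)$ is a singleton.*

**Proof.** (a) For a box $B$ meeting $X$ let $v_B(\theta):=\min_{B\cap X}\max_Y\phi_\theta$. These countably many functions are locally Lipschitz, and $v$ is one of them. At almost every $\theta$ they are all differentiable.

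Fix such a $\theta$ and $x\in X_\theta^*$. Put $g:=\nabla v(\theta)$ and $S:=T(\theta,x,\cdot)$. If $x\in B$, then $v_B\ge v$ with equality at $\theta$, so $\nabla v_B(\theta)=g$. For $u\in\mathbb R^k$, continuity of $T$ gives

$$Q_t(x',\langle u,S\rangle)=t^{-1}\Big[\max_{y\in Y}\phi_{\theta+tu}(x',y)-v(\theta)\Big]+o(1)\quad\text{as }(x',t)\to(x,0).$$

The first term on the right is at least $t^{-1}[v(\theta+tu)-v(\theta)]$. Its minimum over $X_\rho$ is at most $t^{-1}[v_B(\theta+tu)-v_B(\theta)]$, for any box with $x\in B\cap X\subset X_\rho$. Both quotients tend to $\langle u,g\rangle$. Hence $D_x^\pm(\langle u,S\rangle)=\langle u,g\rangle$, and Lemma 2.1 applies.

(b) This is trivial if $k\le m$. Otherwise use Lemma 2.2 with $\ell=m+1$. Each $Z$ lies in a space of dimension $m+(k-m-1)=k-1$, so $\Phi(Z)$ is null in $\mathbb R^k$. Assertion (b) holds outside the union of these sets.

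(c) If $k\ge m$, take the triples of Lemma 2.2 with $\ell=m$. Now each $Z$ lies in a space of dimension $k$. Apply Lemma 2.3 to each triple, with $\mathcal A$ consisting of the closed sets

$$A_J:=\{z'=(x',w')\in Z:\ Y_{\Phi(z')}(x')\cap J\ne\emptyset\},\qquad J\text{ a box in }\mathbb R^n.$$

Fix $\theta$ outside the resulting null sets and those of (a) and (b). Let $x\in X_\theta^*$, let $g,S$ be as above, and put $K:=K_\theta(x)$. By (a), $g\in K$.

*Case 1: $\dim K<m$, or $g$ is in the relative boundary of $K$.* There is an affine subspace $\mathcal L$ of dimension at most $m-1$ such that every $\mu\in\Lambda_\theta(x)$ is concentrated on $S^{-1}(\mathcal L)$. Indeed, take the affine hull of $K$ if $\dim K<m$. Otherwise take a hyperplane of that hull supporting $K$ at $g$.

Since the family separates $m+1$ points, $S^{-1}(\mathcal L)$ has at most $m$ elements, and their images are affinely independent. The equation $\int S\,d\mu=g$ therefore determines $\mu$, and the two bounds in (2.5) coincide.

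*Case 2: $\dim K=m$ and $g$ is in the relative interior of $K$.* Then $k\ge m$. In view of (a), it suffices to show that

$$D_x^-(h)\ge\int h\,d\mu\qquad\text{for all }h\in C(Y),\ \mu\in\Lambda_\theta(x).\tag{2.9}$$

The idea is to compensate a displacement of $x$ by a displacement of $\theta$, in which variable derivatives are available. Let $(E,Z,\Phi)$ and $w$ be given by Lemma 2.2, and put $z:=(x,w)$. Choose $t_j\downarrow0$ and $X\ni x_j\to x$ with $Q_{t_j}(x_j,h)\to D_x^-(h)$. For large $j$ we have $z_j:=(x_j,w)\in Z$. Put

$$\delta_j:=\Phi(z_j)-\theta\in E,\qquad\varepsilon_j:=t_j+\|\delta_j\|.$$

Then $\varepsilon_j\to0$, and $\|z_j-z\|=O(\varepsilon_j)$ by Lemma 2.3(i). Along a subsequence, $t_j/\varepsilon_j\to\beta\ge0$ and $\delta_j/\varepsilon_j\to\delta\in E$, with $\beta+\|\delta\|=1$.

Take $y\in Y_\theta(x)$ and a box $J\ni y$, so that $z\in A_J$. By Lemma 2.3(ii) there are $z_j'=(x_j',w_j')\in A_J$ with $\|z_j'-z_j\|=o(\varepsilon_j)$. Hence

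$$\theta_j:=\Phi(z_j')=\theta+\varepsilon_j\delta+o(\varepsilon_j).$$

Choose $y_j\in Y_{\theta_j}(x_j')\cap J$. Since $y_j$ is a maximizer,

$$\phi_{\theta_j}(x_j',y_j)\ge v(\theta_j)=v(\theta)+\varepsilon_j\langle\delta,g\rangle+o(\varepsilon_j).$$

On the other hand, Lipschitz continuity in $x$ and continuity of $T$ give

$$\phi_{\theta_j}(x_j',y_j)=\phi_\theta(x_j,y_j)+\varepsilon_j\langle\delta,S(y_j)\rangle+o(\varepsilon_j).$$

It follows that

$$t_jQ_{t_j}(x_j,h)\ge\phi_\theta(x_j,y_j)+t_jh(y_j)-v(\theta)\ge\varepsilon_j\big[\beta h(y_j)+\langle\delta,g-S(y_j)\rangle\big]+o(\varepsilon_j).$$

Divide by $\varepsilon_j$, let $j\to\infty$, and then shrink $J$ to $y$. Since $\beta$ and $\delta$ do not depend on $J$ or $y$, we obtain

$$\beta D_x^-(h)\ge\beta h(y)+\langle\delta,g-S(y)\rangle\qquad\text{for all }y\in Y_\theta(x).\tag{2.10}$$

Suppose that $\beta=0$. Then $\delta$ is a unit vector in $E$. By (2.10), the function $\langle\delta,\cdot\rangle$ attains its minimum over $K$ at the relative interior point $g$, so it is constant on $K$. This contradicts Lemma 2.2(ii). Thus $\beta>0$, and integrating (2.10) with respect to $\mu\in\Lambda_\theta(x)$ gives (2.9).

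(d) If $Y_\theta(x)$ contained $m+2$ points, we would have $\dim K_\theta(x)\ge m+1$, contrary to (b). So it has at most $m+1$ points. Their images under $S$ are affinely independent, and hence $\Lambda_\theta(x)$ is a singleton. □

We use the delta theorem of Shapiro (1991, Theorem 2.1) in the following form. Let $W$ be a continuous real function on a separable Banach space, Hadamard directionally differentiable at $\psi$. If $\tau_N\to\infty$ and $\tau_N(\hat\psi_N-\psi)\xrightarrow{\mathcal D}\Psi$, then

$$W(\hat\psi_N)=W(\psi)+W'_\psi(\hat\psi_N-\psi)+o_p(\tau_N^{-1}),\qquad\tau_N[W(\hat\psi_N)-W(\psi)]\xrightarrow{\mathcal D}W'_\psi(\Psi).$$

**Theorem 2.1.** *Let $\psi\in C(X\times Y)$ be regular. In particular, $\psi$ may be almost any member of a family that satisfies (F) and separates $m+1$ points. If $\tau_N\to\infty$ and $\tau_N(\hat\psi_N-\psi)\xrightarrow{\mathcal D}\Psi$ in $C(X\times Y)$, then*

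$$V(\hat\psi_N)=\min_{x\in X_\psi^*}\max_{\mu\in M_\psi(x)}\int\hat\psi_N(x,y)\,\mu(dy)+o_p(\tau_N^{-1})$$

*and*

$$\tau_N[V(\hat\psi_N)-V(\psi)]\xrightarrow{\mathcal D}\min_{x\in X_\psi^*}\max_{\mu\in M_\psi(x)}\int\Psi(x,y)\,\mu(dy).$$

**Proof.** Combine Propositions 2.1 and 2.3(c) with the delta theorem. For the first formula, use that $\int\psi(x,y)\,\mu(dy)=V(\psi)$ whenever $x\in X_\psi^*$ and $\mu\in M_\psi(x)$. □

## 3. Applications to nonconvex stochastic problems

We return to (1.1) and (1.2) under the following assumptions.

**(A1)** The sets $X$ and $Y$ are nonempty and compact.

**(A2)** Each $F(x,y,\cdot)$ is measurable, and at least one of these functions is square integrable.

**(A3)** For a.e. $\xi$, the function $F(\cdot,\cdot,\xi)$ is Lipschitz continuous on $X\times Y$ with constant $c(\xi)$, where $c$ is measurable and $\mathbb E[c(\xi)^2]<\infty$.

Conditions (A2) and (A3) are assumptions (A3)–(A5) of Shapiro (2008). They hold for (1.4) when the weights range over compact sets and $\mathbb E\|\xi\|^2<\infty$.

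Under (A1)–(A3) the function $f$ is Lipschitz continuous. Moreover, $N^{1/2}(\hat f_N-f)$ converges in distribution in $C(X\times Y)$ to a centered Gaussian element $\Psi$ with the covariance function of $F$ (van der Vaart, 1998, Example 19.7). A tilt (1.5) does not change $\hat f_N-f$. In statements about a tilted problem, $f$, $\hat f_N$, $v^*$ and $\hat v_N$ refer to that problem. Normal distributions are allowed to be degenerate.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold.*

(i) *If $f$ is regular, in particular if it satisfies (a) or (b) of Proposition 2.2, then*

$$\hat v_N=\min_{x\in X_f^*}\max_{\mu\in M_f(x)}\int\hat f_N(x,y)\,\mu(dy)+o_p(N^{-1/2}),\tag{3.1}$$

$$N^{1/2}(\hat v_N-v^*)\xrightarrow{\mathcal D}\min_{x\in X_f^*}\max_{\mu\in M_f(x)}\int\Psi(x,y)\,\mu(dy).\tag{3.2}$$

(ii) *Let $r\ge m$. For almost every $p\in\Pi_r$, the problem with integrand $F+p(y)$ satisfies (3.1) and (3.2), with*

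$$M_f(x)=\Big\{\mu\in\mathcal P(Y_f(x)):\int q\,d\mu=\frac{d}{dt}v^*(p+tq)\Big|_{t=0}\ \text{ for all }q\in\Pi_r\Big\}.$$

*Here $v^*(p)$ is the optimal value as a function of the tilt.*

(iii) *Let $r\ge m+1$. For almost every $(a,p)\in\mathbb R^m\times\Pi_r$, the problem with integrand (1.5) has a unique optimal solution $x^*$, and $Y_f(x^*)=\{y_1,\dots,y_\ell\}$ with $\ell\le m+1$. There are nonrandom weights $\lambda_i\ge0$, summing to one, such that*

$$\hat v_N=\sum_{i=1}^\ell\lambda_i\hat f_N(x^*,y_i)+o_p(N^{-1/2}),\tag{3.3}$$

$$N^{1/2}(\hat v_N-v^*)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \operatorname{Var}\Big[\sum_{i=1}^\ell\lambda_iF(x^*,y_i,\xi)\Big]\Big).\tag{3.4}$$

*The exceptional sets in (ii) and (iii) depend on $F$ and $P$ only through the expectation function in (1.1).*

**Proof.** Part (i) follows from Theorem 2.1.

For (ii), let $\theta$ be the coefficient vector of $p$. The tilted expectation functions satisfy (F), and $T$ is the vector of monomials in $y$ of degree at most $r$. Given at most $r+1$ distinct points and any one of them, some product of at most $r$ affine functions equals one at that point and zero at the others. So the family separates $r+1$ points, and Proposition 2.3(c) applies.

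For (iii), adjoin $a$ to $\theta$. This adjoins the coordinates of $x$ to $T$, and the family still separates $r+1\ge m+2$ points. For almost every $\theta$, each $x\in X_\theta^*$ has $\Lambda_\theta(x)\ne\emptyset$, which forces $x=\nabla_av(\theta)$. Thus the optimal solution is unique. The remaining assertions follow from Proposition 2.3(c),(d) and part (i). □

Part (i) contains (1.3) for compact sets, the case to which Shapiro (2008) reduces his theorem. Indeed, let $X,Y$ be convex and $F$ convex–concave, so that $M_f(x)=M^*$. If $\mu\in M^*$ has mean $\bar y$, Jensen's inequality gives $f(x',\bar y)\ge v^*$ for all $x'$, so $\bar y\in Y^*$. It also gives $\int\hat f_N(x,y)\,\mu(dy)\le\hat f_N(x,\bar y)$. Conversely, the unit mass at any point of $Y^*$ belongs to $M^*$. Hence the inner maximum in (3.1) equals $\max_{y\in Y^*}\hat f_N(x,y)$.

Instead of changing the integrand, one can perturb the distribution within a finite dimensional family. The random choice of that family below follows the idea of the embedding theorems of Sauer et al. (1991).

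**Theorem 3.2.** *Suppose that (A1)–(A3) hold, and let $k>(2m+2)(m+n+1)$. There is a measurable map $s:\Xi\to[-1,1]^k$ with $\mathbb E[s(\xi)]=0$ and the following property. For almost every $\theta$ with $\|\theta\|<k^{-1/2}$, the problem with integrand $F$ and distribution $dP_\theta:=(1+\langle\theta,s\rangle)\,dP$ satisfies (3.3) and (3.4), for some optimal solution $x^*$, some $\ell\le m+1$ inner maximizers $y_i$ at $x^*$, and some nonnegative weights summing to one.*

**Proof.** Expectations below are taken under $P$. Enumerate the boxes of $\mathbb R^d$ as $J_1,J_2,\dots$ and put $e_i:=\mathbf 1_{J_i}-P(J_i)$. An integrable function orthogonal to every $e_i$ is a.s. constant. For $\zeta=(c_l,x_l,y_l)_{l=1}^{2m+2}\in(\mathbb R\times X\times Y)^{2m+2}$ write

$$\zeta[\gamma]:=\sum_lc_l\gamma(x_l,y_l),\qquad F_\zeta(\xi):=\zeta[F(\cdot,\cdot,\xi)].$$

The map $\zeta\mapsto F_\zeta\in L^1(P)$ is locally Lipschitz. We first find $s$ such that, for every $\zeta$,

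$$\mathbb E[F_\zeta s]=0\quad\Longrightarrow\quad F_\zeta\text{ is a.s. constant}.\tag{3.5}$$

Take $s:=\sum_i2^{-i}e_iU_i$, where the coefficients $U_i$ are chosen independently and uniformly from $[-1,1]^k$. If (3.5) fails for a realization, then for some $i$ there is $\zeta$ with $\mathbb E[F_\zeta e_i]\ne0$ and

$$U_i=-\sum_{j\ne i}2^{i-j}\,\frac{\mathbb E[F_\zeta e_j]}{\mathbb E[F_\zeta e_i]}\,U_j.$$

For fixed $i$, this event is the projection of a $\sigma$-compact set and so is measurable. Given $(U_j)_{j\ne i}$, the right-hand side is a locally Lipschitz function of fewer than $k$ real variables, so its range is null in $\mathbb R^k$. By Fubini's theorem, (3.5) holds for almost every realization. Fix one such realization.

The expectation function under $P_\theta$ is $f_\theta=f+\langle\theta,T\rangle$, where $T(x,y):=\mathbb E[F(x,y,\xi)s(\xi)]$. This family satisfies (F). Assumptions (A2) and (A3) hold under $P_\theta$, because its density lies between $0$ and $2$. Fix $\theta$ for which (a) and (b) of Proposition 2.3 hold, and consider the closed subspace

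$$\mathcal S:=\{\gamma\in C(X\times Y):\zeta[\gamma]=0\text{ whenever }\zeta[T]=0\}.$$

If $\zeta[T]=0$, then $F_\zeta=\zeta[f_\theta]$ a.s. by (3.5). Using a countable dense set of such $\zeta$, we see that $\hat f_N-f_\theta\in\mathcal S$ a.s. The functional central limit theorem therefore holds in $\mathcal S$.

Let $\gamma\in\mathcal S$ and $x\in X_\theta^*$. Since $\dim K_\theta(x)\le m$, we can fix at most $m+1$ points of $Y_\theta(x)$ whose images under $T(x,\cdot)$ form an affine basis for $K_\theta(x)$. For $y\in Y_\theta(x)$, the expansion of $T(x,y)$ in this basis is a relation $\zeta[T]=0$ involving at most $m+2$ points. So $\gamma$ satisfies the same relation. Hence $\gamma(x,\cdot)$ is an affine function of $T(x,\cdot)$ on $Y_\theta(x)$, and its integral is the same for all measures in $\Lambda_\theta(x)$.

By Carathéodory's theorem, $\Lambda_\theta(x)$ contains a measure $\mu_x$ with at most $m+1$ atoms. Now (2.5) gives

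$$D_x^\pm(\gamma(x,\cdot))=\int\gamma(x,y)\,\mu_x(dy).\tag{3.6}$$

For $x,x'\in X_\theta^*$, the equality $\int T(x,\cdot)\,d\mu_x=\nabla v(\theta)=\int T(x',\cdot)\,d\mu_{x'}$ is a relation involving at most $2m+2$ points. Thus (3.6) does not depend on $x$.

By (2.3) and (2.4), the Lipschitz function $\gamma\mapsto V(f_\theta+\gamma)$ on $\mathcal S$ has at zero the Hadamard derivative $\gamma\mapsto\int\gamma(x^*,\cdot)\,d\mu_{x^*}$, for any fixed $x^*\in X_\theta^*$. The delta theorem in $\mathcal S$ completes the proof. □

## 4. Sharpness of the results

In this section $\xi$ is standard normal and $\bar\xi_N$ is the sample mean. We first show that neither degree in Theorem 3.1 can be lowered.

**Proposition 4.1.** *Let $m,n\ge1$.*

(a) *There is a problem satisfying (A1)–(A3) such that, for all tilts $(a,p)$ in a neighborhood of zero in $\mathbb R^m\times\Pi_{m-1}$, the sequence $N^{1/2}(\hat v_N-v^*)$ does not converge in distribution.*

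(b) *There is a problem satisfying (A1)–(A3) such that, for all tilts $(a,p)$ in a neighborhood of zero in $\mathbb R^m\times\Pi_m$, this sequence does not converge to a normal distribution.*

**Proof.** Take $X=[-1,1]^m$ and $Y=[-1,1]$, placed on the first coordinate axis if $n>1$. Only the restriction of $p$ to that axis matters. Let $L_j$ be the Legendre polynomial of degree $j$, and put

$$\omega(z):=\max_{y\in[-1,1]}\sum_{j=1}^{m+1}z_jL_j(y),\qquad z\in\mathbb R^{m+1}.$$

A nonzero polynomial with zero integral over $[-1,1]$ takes a positive value there. Hence $\omega(z)\ge2\kappa\|z\|$ for some $\kappa>0$. Write $p=b_0+\sum_{j=1}^mb_jL_j$ on $Y$ and $b:=(b_1,\dots,b_m)$. Assume that $\|a\|<\kappa$ and $\|b\|<1$.

(a) Here $b_m=0$. The even function $\chi(t):=\frac\kappa2|t|\sin\log|t|$, with $\chi(0):=0$, has Lipschitz constant less than $\kappa$. Let

$$F(x,y,\xi):=\sum_{j=1}^mx_jL_j(y)+\chi(x_m)+\xi L_m(y).$$

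With $\mathbf e$ the last coordinate vector of $\mathbb R^m$, the tilted SAA problem is to minimize

$$\omega(x+b+\bar\xi_N\mathbf e,\,0)+\chi(x_m)+\langle a,x\rangle+b_0$$

over $X$. The sum of the last three terms has Lipschitz constant less than $2\kappa$. So if $|\bar\xi_N|\le1$, the minimum is attained at $x=-b-\bar\xi_N\mathbf e$. The same argument applies to the true problem, and therefore

$$\hat v_N-v^*=\chi(\bar\xi_N)-a_m\bar\xi_N$$

with probability tending to one. The right-hand side, multiplied by $N^{1/2}$, has the distribution of

$$W_N:=\tfrac\kappa2|\xi|\sin\big(\log|\xi|-\tfrac12\log N\big)-a_m\xi.$$

The $W_N$ are uniformly integrable, so their convergence in distribution would imply convergence of their means. However,

$$\mathbb E[W_N]=\tfrac\kappa2\operatorname{Im}\big(N^{-\mathrm i/2}\,\mathbb E|\xi|^{1+\mathrm i}\big),\qquad\mathbb E|\xi|^{1+\mathrm i}=\pi^{-1/2}\,2^{(1+\mathrm i)/2}\,\Gamma(1+\mathrm i/2)\ne0,$$

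and every point of the unit circle is a limit point of $N^{-\mathrm i/2}$. So the means do not converge.

(b) Let $F(x,y,\xi):=\sum_{j=1}^mx_jL_j(y)+\xi L_{m+1}(y)$. Then $v^*=b_0-\langle a,b\rangle$ and

$$\hat v_N-v^*=\min_{x\in X}\{\omega(x+b,\bar\xi_N)+\langle a,x+b\rangle\}.$$

The lower bound on $\omega$, and the choice $x=-b$ together with $|L_{m+1}|\le1$, give

$$\kappa|\bar\xi_N|\le\hat v_N-v^*\le|\bar\xi_N|.$$

Any limit distribution is therefore concentrated on $(0,\infty)$ and gives positive mass to every neighborhood of zero. No normal distribution, degenerate or not, has both properties. □

Finally, smoothness and a unique saddle point do not remove the exceptional set.

**Proposition 4.2.** *Let $X=Y=[-1,1]$. There is a $C^\infty$ integrand, affine in $y$ and satisfying (A2) and (A3), such that $f$ has a unique saddle point but $N^{1/2}(\hat v_N-v^*)$ does not converge in distribution.*

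**Proof.** Define

$$u(x):=\operatorname{sgn}(x)e^{1-1/|x|},\qquad\chi(t):=\tfrac14|t|(1+\sin\log|t|)+\tfrac18t^2,$$

with $u(0)=\chi(0)=0$, and let

$$F(x,y,\xi):=(u(x)+\xi)y+\chi(u(x)).$$

The map $u$ is a homeomorphism of $[-1,1]$. Both $u$ and $\chi\circ u$ are $C^\infty$, with all derivatives vanishing at zero. Assumptions (A2) and (A3) clearly hold.

Since $\chi\ge0$, the point $(0,0)$ is a saddle point, $v^*=0$, and $x=0$ is the only optimal solution. Since $\chi$ is even and $\liminf_{t\to0}\chi(t)/|t|=0$, we have $\min_xf(x,y)<0$ for $y\ne0$. So the saddle point is unique.

The Lipschitz constant of $\chi$ on $[-1,1]$ is at most $(2+\sqrt2)/4<1$. Hence, when $|\bar\xi_N|\le1$,

$$\hat v_N=\min_{|t|\le1}\{|t+\bar\xi_N|+\chi(t)\}=\chi(\bar\xi_N).$$

The variable $N^{1/2}\chi(\bar\xi_N)$ has the distribution of

$$\tfrac14|\xi|\big[1+\sin(\log|\xi|-\tfrac12\log N)\big]+\tfrac18N^{-1/2}\xi^2.$$

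These variables are uniformly integrable, and their means fail to converge by the computation in Proposition 4.1(a). □
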